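# Estimating the true error of causal discovery by leaving variables out

Claude

*Autonomous unpublished manuscript*

## Abstract

Scores that evaluate causal discovery without ground truth can refute an output, but they do not say how wrong it is. We show that the true error, such as the fraction of variables whose interventional distribution is mispredicted, can be estimated consistently from observational data with hidden confounders. Our main assumption mirrors that of ordinary cross-validation: the held-out variables are a random sample, at a known rate $p$, from a causally sufficient system. This system has to be sparse and to satisfy a standard identifiability condition. The confounders may be arbitrarily strong, and individual effects need not be identifiable.

The estimator leaves variables out and extrapolates to the case where none is missing. It rests on an exact reduction to the unseen species problem with sampling rate $p^d$, where $d$ is the number of variables needed to check one claim. For $n$ variables and bounded degree, its error is $O(n^{-1/2})$ if $p^d>1/2$ and $O(n^{-p^d/2})$ otherwise. For a known temporal order, we show that this threshold is sharp and determine the exact minimax exponent for collections of independent data sets.

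## 1 Introduction

The theory of causal discovery offers many identifiability results. Faithfulness determines the Markov equivalence class (Spirtes et al., 1993), and restrictions on the mechanisms determine the graph itself (Shimizu et al., 2006; Peters et al., 2011, 2014). These results assume causal sufficiency. Real data sets rarely satisfy it, and a user has few means of finding out how much harm this has done. Simulated benchmarks do not settle the question, since they carry assumptions of their own (Kugler et al., 2026).

Several authors have therefore proposed evaluations based on subsets of variables. Janzing et al. (2023) judge causal models by their predictions for unobserved joint distributions. Faller et al. (2024) and Jahn and Janzing (2026) measure whether causal statements on different subsets are compatible. Our starting point is the Leave-One-Variable-Out (LOVO) cross-validation of Schkoda et al. (2024), which predicts the dependence of two variables from data sets that each omit one of them. They find in simulations that the prediction error correlates with the error of the learned graphs, and conjecture that it can serve to evaluate them.

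Ordinary cross-validation achieves more than such a correlation. It estimates the error of interest, because the held-out points are a random sample. We ask whether the same is possible when the held-out *variables* are a random sample. The difficulty is that they carry no labels. They reveal some confounders and miss others, so a verdict based on them remains biased however large the system is.

We show that the answer is nevertheless yes, using a score different from the LOVO error. It applies to any discovery algorithm and to any bounded loss that is determined by the causal structure around a node. We also show that its rate of convergence is close to the best possible.

Randomly sampled covariates appear in sensitivity analysis (Altonji et al., 2005; Diegert et al., 2025). The closest earlier idea is due to Loh and Vansteelandt (2021), who drop measured covariates and extrapolate one effect estimate with splines. They describe their proposal as heuristic. Our extrapolation builds on work on unseen species (Good and Toulmin, 1956; Orlitsky et al., 2016), in particular on the minimax rate for counting distinct elements found by Polyanskiy and Wu (2019). The main new step is Theorem 2, which reduces the causal problem to theirs without loss.

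**Structure of the paper:** Section 2 defines the sampling model and the true error. Section 3 constructs the estimators and states their guarantees. Section 4 gives lower bounds. The proofs are collected in the appendix.

**Notation and technical assumptions:** A *$q$-sample* of a finite set contains each element independently with probability $q$. We write $\mathrm{pa}(j)$ for the parents of a node and call $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$ its family. The *pattern* of a DAG is its skeleton with the v-structures oriented. For d-separation and moral graphs, see Lauritzen (1996). All distributions have densities with respect to a product measure, and the mutual information $I$ between disjoint sets of variables is finite. We work with population distributions and discuss finite samples in Section 3.4.

## 2 Building blocks for cross-validation across variables

The *complete system* is a causally sufficient model on variables $(W_k)_{k\in V}$ with DAG $G$. The finite set $V$ may be arbitrarily large. A discovery algorithm receives data on an arbitrary set $O\subseteq V$ of $n$ *training variables*, and we treat its output as fixed. The variables in $H=V\setminus O$ are hidden from it.

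**Sampling assumption.** For validation we observe $P(W_{O\cup S})$, where $S$ is a $p$-sample of $H$ and $p>0$ is known.

For example, suppose each variable of the system is measured with probability $p_0$, and we hold out each measured variable with probability $h$. Given $O$, the assumption then holds with $p=p_0h/(1-p_0+p_0h)$.

The error can only be estimated if it would be identifiable with all variables observed. We therefore assume that the complete system falls under one of three scenarios.

* **(A) Temporal order.** A causal order of the variables is known, the density is positive, and $G$ is causally minimal. The mechanisms are arbitrary and faithfulness may fail.
* **(B) Faithfulness.** The distribution is faithful to $G$. No order is known.
* **(C) Irreversible mechanisms.** In addition to (B), we are given a class of *admissible* conditionals that contains every $P(W_k\mid W_{\mathrm{pa}(k)})$. For no edge $l\to k$ is the reversed conditional $P(W_l\mid W_{\mathrm{fa}(k)\setminus\{l\}})$ admissible.

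Faithful linear non-Gaussian models satisfy (C) by the Darmois–Skitovich theorem. The identifiable nonlinear model classes of Peters et al. (2011, 2014) are defined through conditions of this kind. We do not require the observed marginal to follow such a model.

The *true error* of the output is
$$R=\frac1n\sum_{j\in O}\ell_j,\qquad \ell_j\in[0,1].$$
In scenarios (A) and (C), the loss $\ell_j$ may be any function of the output, of $\mathrm{pa}(j)$, and of $P(W_{O\cup \mathrm{pa}(j)})$. For positive densities, parent adjustment (Pearl, 2000) gives
$$p(w_{O\setminus\{j\}}\mid do(w_j))=\int \frac{p(w_{O\cup\mathrm{pa}(j)})}{p(w_j\mid w_{\mathrm{pa}(j)})}\,dw_{\mathrm{pa}(j)\setminus O}.$$
Hence every bounded discrepancy between the claimed and the true effect of intervening on $W_j$ is allowed. The simplest is the *0–1 interventional loss*, which equals one if the two distributions differ.

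In scenario (B), $\ell_j$ may be any function of the output and of the edges at $j$ in the pattern of $G$. For bounded degrees, this covers the normalized structural Hamming distance to the true pattern on $O$.

The *witness set* $N_j$ consists of the variables that we will use to compute $\ell_j$. In (A) it is $\mathrm{pa}(j)$. In (B) and (C) it is the ball of radius three around $j$ in the moral graph of $G$. Fix an integer $d\ge1$ and a number $1\le\Delta<n$. We call $j\in O$ *regular* if

* $|N_j|\le d$, and
* every $k\in N_j\setminus O$ lies in at most $\Delta$ of the sets $N_i$, $i\in O$.

Let $\beta$ be the fraction of training variables that are not regular. If $G$ has bounded degree, then $\beta=0$ for suitable constants $d$ and $\Delta$.

## 3 Constructing error estimators via extrapolation

### 3.1 Connection of hidden confounders and unseen species

We begin with a toy scenario. The training variables form many separate dependent pairs, and the algorithm claims $X\to Y$ for each. In some pairs, the dependence is in fact due to a hidden confounding path. Any single node on that path separates $X$ from $Y$ and so refutes the claim.

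Let $a_m$ be the fraction of claims with more than $m$ refuting nodes, so that $a_0$ is the fraction of wrong claims. On average, a $q$-sample of the hidden variables refutes the fraction
$$F(q)=q\sum_{m\ge0}a_m(1-q)^m. \tag{1}$$
By leaving out validation variables we can estimate $F(q)$ for $q\le p$, and we want $F(1)=a_0$. If every path has one hidden node, then $a_0=F(p)/p$. This also shows why $p$ must be known. For paths of unknown lengths, we face the classical problem of counting the species that a sample has missed. That problem is solvable, although no unrefuted claim can be confirmed individually.

A general system differs from this scenario in three ways. Claims are checked by sets of variables, which may overlap arbitrarily. A further variable can also turn a correct verdict into a wrong one. Finally, the verdicts for different nodes are dependent.

### 3.2 Verdicts via ranked explanations

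A *list of width $d$* on $H$ is a finite sequence of entries $e$. Each has a support $\mathrm{supp}(e)\subseteq H$ of size at most $d$ and a value $v(e)\in[0,1]$. The *verdict* $f(U)$ of the list on $U\subseteq H$ is the value of the first entry supported in $U$, or zero if there is none. This is a monotone version of the decision lists of Rivest (1987).

**Lemma 1 (local explanations).** *In each scenario there are lists of width $d$ on $H$, one for each $j\in O$, with the following properties.*

1. *For every $U\subseteq H$, the entries supported in $U$, their order and their values can be computed from $P(W_{O\cup U})$.*
2. *If $j$ is regular, the first entry of its list has support $N_j\setminus O$ and value $\ell_j$.*

In (A), the entries are candidate parent sets, ranked by their information about $W_j$. The value of a candidate is the loss that would result if it were the true parent set. The lemma promises nothing about later entries, whose values may be entirely wrong.

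### 3.3 The shape of the leave-out curve

The *leave-out curve* of a list is the polynomial $F(q)=\mathbb E f(U)$, where $U$ is a $q$-sample of $H$. Its degree can be as large as $|H|$, so one might expect it to change abruptly between $p$ and $1$. The next result shows that it always has the form (1), with $q^d$ in place of $q$.

**Theorem 2 (reduction to unseen species).** *For every list of width $d$ there are numbers $a_0,a_1,\ldots\in[0,1]$ such that*
$$F(q)=q^d\sum_{m\ge0}a_m\,(1-q^d)^m\qquad\text{for }0<q<2^{1/d}. \tag{2}$$

The right side is the curve of an infinite list with values $a_m$ and pairwise *disjoint* supports of size $d$. Overlaps therefore create no new curves. Like the switching lemma of Håstad (1986), the theorem gives control in terms of the width alone, here through an exact representation.

Now restrict a list to the entries supported in a $p$-sample $S$. Its curve on $S$ is observable, and we denote its coefficients in (2) by $\hat a_r\in[0,1]$. Let $L_r$ be the Laguerre polynomials.

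**Lemma 3 (extrapolation weights).** *Let $\pi=p^d\le1/2$ and $\sigma,\varepsilon\in(0,1)$. Put $T=2\log(1/\varepsilon)$,*
$$\tilde\pi=\frac{\pi\sigma}{1-\pi+\pi\sigma},\qquad c_r=\frac{\sigma^r}{\pi}\int_0^Te^{-t}L_r(t/\tilde\pi)\,dt .$$
*Then every list of width $d$ satisfies*
$$\Big|\sum_{r\ge0}c_r\,\mathbb E\hat a_r-F(1)\Big|\le\frac{2\varepsilon}{\pi(1-\sigma)},$$
*and the weights satisfy $|c_r|\le\sigma^r\,T\varepsilon^{2-1/\tilde\pi}/\pi$.*

This is the trade-off between bias and variance known for distinct elements (Polyanskiy and Wu, 2019). We give explicit weights because we need them to be summable.

### 3.4 Estimating the error from a single system

The weights $c_r$ are large, so the noise has to average out over the nodes $j$. This is not automatic, even for bounded degree. When the true parents are missing, one remote variable can be the best available proxy for a large share of all nodes. We remove such entries using two small parts of the validation set. Let $0<\delta<p/2$ and $\theta>0$.

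**Three-step error estimator**

1. **Split.** Assign each element of $S$ independently to $S_1$, $S_2$ or $S_3$, with probabilities $\delta/p$, $\delta/p$ and $1-2\delta/p$. Given $S_1$ and $S_2$, the set $S_3$ is a $p'$-sample of $H'=H\setminus(S_1\cup S_2)$, where $p'=(p-2\delta)/(1-2\delta)$.
2. **Prune.** Call an entry $e$ a *contender* if it is the first entry of its list supported in $S_1\cup\mathrm{supp}(e)$. Let $\lambda_k(U)$ count the contenders $e'$ of all lists with $k\in\mathrm{supp}(e')\subseteq S_1\cup U$. Keep only those contenders $e$ that satisfy $\lambda_k(S_2\cup\mathrm{supp}(e))\le\theta$ for all $k\in\mathrm{supp}(e)$. Removing $S_1\cup S_2$ from their supports gives the *pruned lists* on $H'$.
3. **Extrapolate.** Let $\hat a_{j,r}$ be the coefficients of the $j$-th pruned list restricted to $S_3$. With the weights of Lemma 3 for the rate $p'$, return
$$\hat R=\frac1n\sum_{j\in O}\sum_{r\ge0}c_r\,\hat a_{j,r}.$$

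Step 3 only involves entries supported in $S$. Whether such an entry is kept can be decided from $P(W_{O\cup S})$, so $\hat R$ is observable.

**Lemma 4 (pruning).** *Let $F$ be the average curve of the pruned lists on $H'$. Let $Q$ be the number of pairs $(i,j)\in O^2$ whose pruned lists involve a common variable. Then*
$$\mathbb E|F(1)-R|\le\beta+d\,\delta^{-d}\Delta/\theta,\qquad \mathbb EQ\le d\,\delta^{-2d}\theta n .$$

This leads to the main result. All expectations refer to the sampling and splitting of variables.

**Theorem 5 (estimating the true error).** *Consider any of the scenarios (A)–(C), any output and any allowed loss. Let $p^d\le1/2$.*

1. *For every $0<\alpha<p^d/(2-p^d)$, the parameters of the three-step estimator can be chosen, depending only on $p,d,\alpha,\Delta,n$, such that*
$$\mathbb E|\hat R-R|\le\beta+C\,(\Delta/n)^{\alpha},\qquad C=C(p,d,\alpha). \tag{3}$$
2. *Suppose $V$ is a union of known, mutually disconnected subsystems, each with at most $\Delta$ training variables. Then steps 1 and 2 can be omitted, and (3) holds for every $0<\alpha<p^d/(2-2p^d)$.*

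*For fixed $p,d,\alpha$, the bounds are attained with a number of operations on the observable lists that is polynomial in $|O\cup S|$.*

The condition $p^d\le1/2$ can always be met by randomly discarding validation variables. We note three consequences.

**Choosing an algorithm.** Among $K$ outputs, the one with the smallest $\hat R$ has expected excess error at most $K$ times the bound (3). By the second part, a collection of data sets without ground truth can thus serve as a benchmark.

**Unbounded degrees.** Take $\Delta=\sqrt n$ and let $d$ grow so slowly that the last term of (3) vanishes. The estimator is then consistent whenever the moral ball of radius six around a random training variable has a size that is bounded in probability. This includes sparse Erdős–Rényi DAGs with $O$ chosen independently of the graph.

**Finite samples.** The proof uses only the two properties in Lemma 1. Imagine the data table with all $|V|$ columns and condition on it. Build the lists from estimated values and estimated, size-penalized scores. Then (3) still holds if we count $j$ as irregular whenever its first entry changes, and add the average error in the values of the first entries. Later entries need not be ranked correctly. The number of rows required is therefore the one the same procedure would require with all columns observed.

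### 3.5 An unbiased estimator for high sampling rates

For $p^d>1/2$, neither smoothing nor pruning is needed. Let $f$ be the average verdict of the lists in Lemma 1, and define
$$\hat R_0=\sum_{D\subseteq S}\Big(\frac{1-p}{p}\Big)^{|D|}\sum_{D'\subseteq D}(-1)^{|D'|}f(S\setminus D').$$
The term $D=\varnothing$ is the naive verdict. The terms with $|D|=1$ are leave-one-variable-out corrections, those with $|D|=2$ leave out pairs, and so on.

**Theorem 6 (parametric rate).** *If $p^d>1/2$ and $\beta=0$, then in each scenario*
$$\mathbb E\hat R_0=R,\qquad \mathrm{Var}\,\hat R_0\le C(p,d)\,\Delta/n .$$

## 4 Limits: what no estimator can achieve

The rates in Theorem 5 are slow when $p^d$ is small. We now show that this cannot be avoided. Define
$$\alpha^*=\frac12\min\Big\{1,\ \frac{p^d}{1-p^d}\Big\}.$$

**Theorem 7 (lower bounds).** *Let $0<p<1$, let $\Delta$ be even, and let $n=g\Delta$. Consider scenario (A) with the 0–1 interventional loss. Take the class of systems made of $g$ disconnected subsystems with $\Delta$ training variables each, in which every training variable has at most $d$ parents. There is an output for which every estimator satisfies*
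$$\sup\,\mathbb E|\hat R-R|\ge c\,g^{-1/2}\qquad\text{and}\qquad \sup\,\mathbb E|\hat R-R|\ge c_\alpha\, g^{-\alpha}\ \text{ for all }\alpha>\alpha^* .$$
*The suprema run over this class, and the positive constants depend only on $p$, $d$ and $\alpha$.*

All training variables in this class are regular. Theorems 5–7 thus show that its minimax error is
$$(\Delta/n)^{\alpha^*+o(1)}\qquad\text{as } n/\Delta\to\infty .$$
For general systems in scenario (A) with $\beta=0$, the rate is exactly $\sqrt{\Delta/n}$ when $1/2<p^d<1$. When $p^d<1/2$, the optimal exponent lies between $p^d/(2-p^d)$ and $p^d/(2-2p^d)$, and so is below $1/2$.

All systems used in the proof have the same distribution $P(W_O)$, while $R$ ranges from $0$ to $1/2$. Hence no score computed from the training variables alone can estimate $R$. The same construction shows that neither regularity condition can be dropped, see the end of Appendix A.7.

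## 5 Conclusions

If held-out variables are sampled at random, cross-validation across variables can estimate the true error of a causal discovery method. The causal assumptions concern only the complete system, and no discovery method for latent variables is needed. The difficulty of the task is governed by $p^d$, the probability of observing a full witness set.

The estimate does not say which claims are wrong, and it does not test the scenario assumed for the complete system. Our lower bounds concern scenario (A) only, and for a single connected system they leave a gap in the exponent. We have not run experiments, so the behavior on typical systems of moderate size remains to be studied.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Ties that remain in the rankings below are broken by a fixed rule based on the names of the variables.

**Scenario (A).** The entries for $j$ are the sets $B$ of at most $d$ predecessors of $j$. The support is $B\setminus O$, and the value is the loss computed as if $\mathrm{pa}(j)=B$. We sort by decreasing $I(W_j;W_B)$ and then by increasing $|B|$. Property 1 is immediate.

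We have $I(W_j;W_B)\le I(W_j;W_{\mathrm{pa}(j)})$, with equality exactly if $B$ screens off $j$ from its other predecessors. In that case $B\cap\mathrm{pa}(j)$ also does so, by the intersection property of positive densities. Minimality then gives $B\supseteq\mathrm{pa}(j)$. Thus $\mathrm{pa}(j)$ comes first whenever it has at most $d$ elements.

**Ranking in scenarios (B) and (C).** The entries are the chains $\{j\}=B_0\subseteq B_1\subseteq B_2\subseteq B_3$ with $|B_3|\le d$, and the support is $B_3\setminus O$. Put $I_t=I(W_{B_{t-1}};W_{B_t\setminus B_{t-1}})$. We sort lexicographically by
$$(-I_1,|B_1|,-I_2,|B_2|,-I_3,|B_3|).$$

For $A\subseteq B$ we have $I(W_A;W_{B\setminus A})\le I(W_A;W_{V\setminus A})$. Equality holds exactly if $W_A$ and $W_{V\setminus B}$ are independent given $W_{B\setminus A}$. By faithfulness and the moralization criterion, this means that $B$ contains all moral neighbors of $A$. Applying this for $t=1,2,3$ shows that, for regular $j$, the first chain consists of the true moral balls.

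It remains to compute $\ell_j$ from this chain and $P(W_{O\cup B_3})$. The value of any other chain is defined by running the same computation, with value zero if it fails. This ensures property 1.

**Values in scenario (B).** Let $k,l\in B_2$ be non-adjacent. A common child is an ancestor of neither, so they are also non-adjacent in the moral graph of their ancestral set. The neighbors of $k$ in that graph therefore d-separate $k$ from $l$, and they lie in $B_3$.

By faithfulness, two nodes of $B_2$ are thus adjacent exactly if no subset of $B_3$ makes them independent. An unshielded triple is a v-structure exactly if its middle node is missing from the separating set found. We obtain the skeleton and the v-structures of the induced graph $G[B_2]$. Every v-structure using an edge at $j$ lies in $B_2$, so this determines $\ell_j$.

**Values in scenario (C).** The following is a local version of the argument of Peters et al. (2011). Choose a DAG $G'$ on $B_2$ with the skeleton and v-structures just found, such that the conditionals of $j$ and of its neighbors given their $G'$-parents are admissible. One such DAG is $G[B_2]$. We show that $j$ has the same parents in $G'$ as in $G$, which determines $\ell_j$.

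Write $G_1,G_2$ for the graphs $G[B_2]$ and $G'$, in either order. Call a family $\mathrm{fa}_a(k)$ *contested* if it contains $j$ and some edge into $k$ in $G_a$ is reversed in the other graph. If the parents of $j$ differ, one of its two families is contested. Take a contested family of maximal size, say $\mathrm{fa}_1(k)$.

Let $l$ be the last element of $\mathrm{pa}_1(k)$ in a topological order of $G_2$. Some element of $\mathrm{pa}_1(k)$ follows $k$ in this order, so $k\to l$ in $G_2$. Every other $i\in\mathrm{pa}_1(k)$ is adjacent to $l$, since otherwise $i\to k\leftarrow l$ would be a v-structure of $G_1$ only. Hence $i\to l$ in $G_2$, and $\mathrm{fa}_1(k)\subseteq\mathrm{fa}_2(l)$. The latter family is contested too, so the two are equal.

Both $k$ and $l$ are equal or adjacent to $j$, so their families in $G[B_2]$ are their families in $G$. We have found a true family in which a reversed conditional is admissible. This contradicts (C). ∎

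### A.2 Proof of Theorem 2

Substitute $q=(1-x)^{1/d}$, using the principal branch on $|x|<1$. Call an analytic function on this disc *positive* if all its Taylor coefficients at $x=0$ are nonnegative. Sums and products of positive functions are positive. For $0\le b\le d$, so is
$$q^{b-d}=(1-x)^{-(d-b)/d}.$$

Let $\mathcal B$ be a family of subsets of $H$, each of size at most $d$. Let $P_{\mathcal B}(q)$ be the polynomial giving the probability that a $q$-sample contains no member of $\mathcal B$.

**Claim.** $P_{\mathcal B}$ is positive.

We use induction on $|H|$. If $H=\varnothing$ or $\varnothing\in\mathcal B$, then $P_{\mathcal B}$ is the constant $0$ or $1$. Otherwise, we differentiate with respect to the inclusion probability of each variable in turn. This gives the Margulis–Russo formula
$$-\frac{dP_{\mathcal B}}{dq}=\sum_{k\in H}\Pr\big(U_k\text{ contains no member, but }U_k\cup\{k\}\text{ contains one}\big),$$
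where $U_k$ is a $q$-sample of $H\setminus\{k\}$.

Fix an order of $\mathcal B$, and split the event for $k$ according to the first member $B\ni k$ contained in $U_k\cup\{k\}$. The part belonging to $B$ requires that $B\setminus\{k\}\subseteq U_k$, and that $U_k\setminus B$ contains no member of
$$\mathcal B_{k,B}=\{B'\setminus B:\ B'\in\mathcal B,\ \ k\notin B'\text{ or }B'\text{ precedes }B\}.$$
These two requirements involve disjoint sets of variables. The part therefore has probability $q^{|B|-1}P_{\mathcal B_{k,B}}(q)$. Since $dq/dx=-q^{1-d}/d$, we obtain
$$\frac{dP_{\mathcal B}}{dx}=\frac1d\sum_{k\in H}\ \sum_{B\in\mathcal B:\,k\in B}q^{|B|-d}\,P_{\mathcal B_{k,B}} .$$
Each $\mathcal B_{k,B}$ lives on the smaller set $H\setminus B$, so the right side is positive by induction. The constant term of $P_{\mathcal B}$ is its value at $q=1$, which is nonnegative. This proves the claim.

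Now append to the list an entry with empty support and value zero, which does not change its verdicts. Let $B_i$ and $v_i$ be the supports and values in order, and put $\mathcal B_i=\{B_{i'}\setminus B_i:i'<i\}$. Entry $i$ is the first one supported in a $q$-sample with probability
$$q^{|B_i|}P_{\mathcal B_i}=(1-x)\,q^{|B_i|-d}P_{\mathcal B_i}=(1-x)\sum_{m\ge0}b_{i,m}x^m ,$$
where $b_{i,m}\ge0$ by the claim. These probabilities sum to one, so $\sum_ib_{i,m}=1$ for every $m$. Thus $a_m=\sum_ib_{i,m}v_i$ lies in $[0,1]$, and $F=(1-x)\sum_ma_mx^m$ on $|x|<1$. This is (2). ∎

### A.3 Proof of Lemma 3

We use three classical facts (Olver et al., 2010, Chapter 18):
$$|L_m(t)|\le e^{t/2}\ \ (t\ge0),\qquad \int_0^\infty e^{-t}L_m(t)\,dt=\mathbf 1\{m=0\},$$
$$L_m(ut)=\sum_{r=0}^m\binom mr u^r(1-u)^{m-r}L_r(t).$$
Since $\tilde\pi<\pi\le1/2$, the first fact bounds the integrand of $c_r$ in absolute value by $e^{T(1/(2\tilde\pi)-1)}=\varepsilon^{2-1/\tilde\pi}$. This gives the bound on $|c_r|$.

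A $q$-sample of $S$ is a $pq$-sample of $H$. Applying (2) to both and writing $x=1-q^d$ gives
$$\sum_r\mathbb E\hat a_r\,x^r=\pi\sum_ma_m(1-\pi+\pi x)^m .$$
Comparing coefficients,
$$\mathbb E\hat a_r=\sum_{m\ge r}a_m\binom mr\pi^{r+1}(1-\pi)^{m-r}.$$

Put $\rho=1-\pi+\pi\sigma$, so that $\pi\sigma=\rho\tilde\pi$ and $1-\pi=\rho(1-\tilde\pi)$. The weights are absolutely summable, so we may exchange the sums. The third fact with $u=\tilde\pi$, followed by the second, yields
$$\sum_rc_r\,\mathbb E\hat a_r=\sum_ma_m\rho^m\int_0^Te^{-t}L_m(t)\,dt=a_0-\sum_ma_m\rho^m\int_T^\infty e^{-t}L_m(t)\,dt .$$
Each tail integral is at most $2e^{-T/2}=2\varepsilon$ in absolute value. The claim follows from $a_0=F(1)$ and $1-\rho=\pi(1-\sigma)$. ∎

### A.4 Proof of Lemma 4

We apply the sampling argument of Clarkson and Shor (1989) twice.

**Number of contenders.** The law of $S_1\cup\mathrm{supp}(e)$ is that of $S_1$ conditioned on $\mathrm{supp}(e)\subseteq S_1$. This event has probability at least $\delta^d$. Hence
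$$\Pr(e\text{ is a contender})\le\delta^{-d}\Pr(e\text{ is the first entry of its list supported in }S_1).$$
The events on the right are disjoint within a list, so each list has at most $\delta^{-d}$ contenders on average. The counts $\lambda_k=\lambda_k(H)$ depend only on $S_1$ and satisfy
$$\mathbb E\sum_k\lambda_k\le d\,\delta^{-d}n. \tag{4}$$

**First bound.** The first entry of a list is always a contender. It is kept unless its support contains some $k$ with $\lambda_k>\theta$. There are at most $\sum_k\lambda_k/\theta$ such variables, and each lies in the first support of at most $\Delta$ regular nodes. Every other regular node contributes exactly $\ell_j/n$ to $F(1)$. The bound now follows from (4).

**Second bound.** Let $\lambda_k^*\le\lambda_k$ count the kept entries whose original support contains $k$. Condition on $S_1$. Then $S_2$ is a sample of $H\setminus S_1$ with rate at least $\delta$. For a contender $e$ with $k\in\mathrm{supp}(e)$, the same argument as before gives
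$$\Pr(e\text{ is kept}\mid S_1)\le\delta^{-d}\Pr\big(\mathrm{supp}(e)\subseteq S_1\cup S_2,\ \lambda_k(S_2)\le\theta\mid S_1\big).$$
Summing over these contenders,
$$\mathbb E[\lambda_k^*\mid S_1]\le\delta^{-d}\,\mathbb E\big[\lambda_k(S_2)\,\mathbf 1\{\lambda_k(S_2)\le\theta\}\mid S_1\big]\le\delta^{-d}\theta .$$
Since $Q\le\sum_k(\lambda_k^*)^2\le\sum_k\lambda_k\lambda_k^*$, the bound follows from (4). ∎

### A.5 Proof of Theorem 5

Constants depend only on $p,d,\alpha$. Put $\varepsilon=(\Delta/n)^\alpha$.

**(1)** Let $\tilde\pi$ be as in Lemma 3 for the rate $p'\le p$. It tends to $p^d$ as $\delta\to0$ and $\sigma\to1$. Fix $\delta$ and $\sigma$ such that $\alpha<\tilde\pi/(2-\tilde\pi)$, and let $\theta=\Delta/\varepsilon$.

Condition on $S_1$ and $S_2$. The coefficient $\hat a_{j,r}$ lies in $[0,1]$ by Theorem 2. It depends only on which variables of the $j$-th pruned list belong to $S_3$. Coefficients of lists without a common variable are therefore independent, and $n^{-1}\sum_j\hat a_{j,r}$ has variance at most $Q/n^2$. Lemma 3 now gives
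$$\mathbb E\big[|\hat R-F(1)|\mid S_1,S_2\big]\le C\varepsilon+C\,T\varepsilon^{2-1/\tilde\pi}\sqrt Q/n .$$

By Lemma 4, $\mathbb E|F(1)-R|\le\beta+C\varepsilon$. By the same lemma and Jensen's inequality,
$$\mathbb E\sqrt Q/n\le C\sqrt{\theta/n}=C\varepsilon^{1/(2\alpha)-1/2}.$$
Altogether,
$$\mathbb E|\hat R-R|\le\beta+C\varepsilon+C\,T\varepsilon^{\,3/2-1/\tilde\pi+1/(2\alpha)} .$$
The last exponent exceeds one because $\alpha<\tilde\pi/(2-\tilde\pi)$. As $T=2\log(1/\varepsilon)$, the last term is $O(\varepsilon)$.

**(2)** Restrict each list to the variables of its own subsystem, which preserves Lemma 1. Apply step 3 directly to $S$, with $\sigma$ chosen such that $\alpha<\tilde\pi/(2-2\tilde\pi)$. Now $|F(1)-R|\le\beta$ and $Q\le n\Delta$. The same calculation gives the exponent $2-1/\tilde\pi+1/(2\alpha)$, which again exceeds one.

**Computation.** The observable lists have polynomially many entries. By the bound on $|c_r|$, truncating the series at some $r_0=O(1+\log n)$ changes $\hat R$ by $O(\varepsilon)$. The coefficients up to $r_0$ are determined by the Taylor expansion of the curve at $q=1$ to that order.

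Suppose the first entry of a list has value $v$ and support $\{k_1,\dots,k_b\}$. Splitting according to the first missing variable gives
$$F(q)=q^bv+(1-q)\sum_{i=1}^{b}q^{i-1}F_i(q).$$
Here $F_i$ is the curve of the list with $k_1,\dots,k_{i-1}$ present and $k_i$ absent. Each level of this recursion contributes a factor $1-q$, so it can be stopped at depth $r_0$. It then visits at most $(r_0+1)d^{r_0}=n^{O(1)}$ lists. ∎

### A.6 Proof of Theorem 6

Let $\tilde f_j$ be the multilinear polynomial on $\mathbb R^H$ that agrees with the $j$-th verdict on indicator vectors. Let $\xi$ be the indicator vector of $S$. Taylor expansion around $\xi$ shows that $\hat R_0=n^{-1}\sum_j\tilde f_j(\xi/p)$.

Now expand around the all-ones vector instead:
$$\tilde f_j(y)=\sum_{D\subseteq H}h_{j,D}\prod_{k\in D}(y_k-1).$$
Setting $y_k=1$ on $N_j\setminus O$ makes $\tilde f_j$ equal to the constant $\ell_j$. Hence $h_{j,\varnothing}=\ell_j$, and $h_{j,D}=0$ for nonempty $D$ disjoint from $N_j$. For a given nonempty $D$, at most $\Delta|D|$ of the coefficients $h_{j,D}$ are thus nonzero.

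The variables $\xi_k/p-1$ are independent and centered, with variance $s_p=(1-p)/p$. Therefore $\mathbb E\hat R_0=R$. By orthogonality and the Cauchy–Schwarz inequality,
$$\mathrm{Var}\,\hat R_0=\frac1{n^2}\sum_{D\ne\varnothing}s_p^{|D|}\Big(\sum_jh_{j,D}\Big)^2\le\frac{\Delta}{n^2}\sum_j\sum_D|D|\,s_p^{|D|}h_{j,D}^2 .$$

Fix $p_1$ with $2^{-1/d}<p_1<p$. For any indicator vector $\xi'$, the map $q\mapsto\tilde f_j(q\xi')$ is the curve of a list of width $d$. Theorem 2 at $q=1/p_1$ gives
$$|\tilde f_j(\xi'/p_1)|\le (2p_1^d-1)^{-1}.$$
Taking the second moment when $\xi'$ indicates a $p_1$-sample, we find
$$\sum_Ds_{p_1}^{|D|}h_{j,D}^2\le(2p_1^d-1)^{-2}.$$
Since $s_p<s_{p_1}$, the factor $|D|(s_p/s_{p_1})^{|D|}$ is bounded, and the theorem follows. ∎

### A.7 Proof of Theorem 7

The estimator may know $V$, the subsystems and the temporal order. Write $\pi=p^d$.

**Construction.** First let $\Delta=2$. A subsystem has $M$ *slots*, each consisting of $d$ variables in $H$, followed in time by two training variables $X$ and $Y$. All variables take values $\pm1$.

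Let $Z_0,\dots,Z_{M+1}$ be a Markov chain of uniform signs with $\mathbb E[Z_sZ_{s'}]=2^{-|s-s'|/(M+1)}$. Put $X=Z_0$ and $Y=Z_{M+1}$, and choose a set $A$ of *active* slots. Given the chain, the slots are independent. An active slot $s$ is uniform among the sign patterns with product $Z_s$. An inactive slot is uniform among all sign patterns.

The chain only serves to define the joint distribution of the slots, $X$ and $Y$. This distribution is positive, and we take as causal model its minimal factorization in the temporal order.

* If $A=\varnothing$, the only edge is $X\to Y$, and $\mathbb E[Y\mid do(X=1)]=1/2$.
* Otherwise, the parents of $X$ form the first active slot and those of $Y$ form the last. Then $X$ has no effect on $Y$.

For general even $\Delta$, take $\Delta/2$ independent copies with the same $A$. Merge the copies of each slot variable into one vector-valued variable.

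Let the output claim an unconfounded edge $X\to Y$ in every pair. Its statement about intervening on $Y$ is always right, and its statement about $X$ is right exactly if $A=\varnothing$. Hence
$$R=\frac1{2g}\,\#\{\text{subsystems with }A\ne\varnothing\}.$$

Call a slot *complete* if all its variables are in $S$. This happens independently with probability $\pi$. The measured variables of an incomplete slot are uniform and independent of all other measured variables. The observed distribution therefore depends on $A$ only through the complete active slots.

**The first bound.** Take $M=1$ and let each slot be active with probability $1/2$, independently. Let $J$ be the number of incomplete slots. Given the data, their states are fair coins. Any estimator thus has conditional error at least $c\sqrt J/g\ge cJ/g^{3/2}$, for an absolute constant $c$. As $\mathbb EJ=(1-\pi)g$, the first bound follows.

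It implies the second bound when $\alpha\ge1/2$ or $g$ is bounded. We may therefore assume that $\alpha^*<\alpha<1/2$ and that $g$ is large.

**Two priors.** We adapt the extremal function used by Polyanskiy et al. (2017) and Polyanskiy and Wu (2019). Choose $\rho\in(1/2,1)$ so close to one that $\pi'=1-\rho+\rho\pi$ satisfies $\alpha':=\pi'/(2-2\pi')<\alpha$. For $t>0$, let
$$\phi(z)=\sum_m\psi_mz^m=(1-z)\exp\Big(-t\,\frac{1+\rho z}{1-\rho z}\Big).$$
On $|z|<1/\rho$ we have $|\phi|\le3$, so Cauchy's estimate gives $|\psi_m|\le3\rho^m$. Also $\sum_m\psi_m=\phi(1)=0$. Hence
$$\mu_\pm(m)=(1-\rho)(\rho^m\pm\psi_m/6)$$
are probability distributions.

Independently in each subsystem, draw $m\sim\mu_\pm$ and let $A$ be a uniformly random set of $\min(m,M)$ slots. Since $\psi_0=e^{-t}$, the means of $R$ under the two priors differ by
$$\gamma=(1-\rho)e^{-t}/6 .$$

**The priors are hard to distinguish.** Let $\nu_\pm$ be the law of a $\mathrm{Bin}(m,\pi)$ variable with $m\sim\mu_\pm$. Its generating function is that of $\mu_\pm$ at $z=1-\pi+\pi x$. With $\tau=\rho\pi/\pi'$, we have $1-\rho z=\pi'(1-\tau x)$. For $|x|<1/\tau$ it follows that
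$$\mathrm{Re}\,\frac{1+\rho z}{1-\rho z}=\frac2{\pi'}\,\mathrm{Re}\,\frac1{1-\tau x}-1>\frac{1-\pi'}{\pi'} .$$
In particular $|\rho z|<1$, and $|\phi(z)|\le3\eta$ with $\eta=e^{-t(1-\pi')/\pi'}$. Cauchy's estimate now yields
$$\nu_\pm(r)=(1-\tau)\tau^r(1\pm u_r),\qquad|u_r|\le\eta/2 .$$
Consequently $\sum_r\big(\sqrt{\nu_+(r)}-\sqrt{\nu_-(r)}\big)^2\le\eta^2/2$.

Choose $t$ such that $\eta=1/(4\sqrt g)$. By subadditivity of the squared Hellinger distance, $\nu_+^{\otimes g}$ and $\nu_-^{\otimes g}$ have total variation distance at most $\eta\sqrt{g/2}<1/5$. This choice also gives $e^{-t}=(16g)^{-\alpha'}$.

The slots are exchangeable under both priors, so the numbers of complete active and complete inactive slots in each subsystem are sufficient statistics. Given $m\le M$, they are independent with laws $\mathrm{Bin}(m,\pi)$ and $\mathrm{Bin}(M-m,\pi)$. For fixed $m$, the total variation distance between $\mathrm{Bin}(M-m,\pi)$ and $\mathrm{Bin}(M,\pi)$ vanishes as $M\to\infty$. By dominated convergence, we can choose $M$ so that the laws of the entire data under the two priors have distance at most $1/4$.

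**Conclusion.** Under either prior, $R$ has standard deviation at most $1/(4\sqrt g)=o(\gamma)$. For large $g$, it is thus within $\gamma/4$ of its mean with probability at least $7/8$.

Suppose an estimator had expected error at most $\gamma/32$ on every system. By Markov's inequality, $|\hat R-R|<\gamma/4$ with probability at least $7/8$. Comparing $\hat R$ with the midpoint of the two means would then identify either prior with probability at least $3/4$. This requires a total variation distance of at least $1/2$, a contradiction. The worst-case error therefore exceeds $\gamma/32\ge c_\alpha g^{-\alpha}$. ∎

**Necessity of regularity.** Take $M=1$ and compare the system in which all slots are active ($R=1/2$) with the one in which none is ($R=0$). They produce identical data with probability $(1-p^d)^g$. This probability stays bounded away from zero if $\Delta$ is proportional to $n$, and also if $\Delta=2$ and $p^d\le1/n$. In either case, no estimator is uniformly consistent.
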